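# HOW MUCH DATA IS NEEDED TO LEARN A LOCALLY TESTABLE LANGUAGE IN THE STRICT SENSE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-TSSI algorithm of García, Vidal and Oncina identifies a Locally Testable Language in the Strict Sense $L$ for every sufficiently large window length $k$. This paper studies the least total length $n_k(L)$ of a sample from which it does so. Although $n_k(L)$ is usually exponential in $k$, it is computed exactly by fewer than $k$ steps of a matrix recursion and one flow problem on a graph that does not depend on $k$. For the language of a mixing shift of finite type with $m_j$ strings of length $j$, we obtain $n_k(L)=\sum_{j<k}jm_j+(\kappa+o(1))m_k$. The same constant $\kappa$ is the limiting redundancy of the shortest analogue of a de Bruijn sequence inside $L$. We exhibit a Local Language for which $\kappa$ is transcendental, so that $n_k(L)$ satisfies no linear recurrence. Finally, the worst case over two letters is shown to be $(3+o(1))4^{k-2}$. The proof also settles the shortest witness problem of Tan and Shallit, with the sharp constant.

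## 1. INTRODUCTION.

García, Vidal and Oncina [3] gave an algorithm, k-TSSI, which builds the smallest **k-Testable Language in the Strict Sense** (k-TLSS) containing a positive sample $R$. This language, $l_k(R)$, shrinks as $k$ increases. The right value of $k$ is seldom known. A value that is too large does no harm in the limit, but it raises the amount of data required. We ask by how much.

Call $R$ a **characteristic sample** of $L$ for the window $k$ if $l_k(R)=L$, and put

$$n_k(L)=\min\{\|R\| : l_k(R)=L\},\qquad \|R\|=\sum_{x\in R}|x|.$$

In Grammatical Inference it is customary to bound such a quantity by a polynomial in the size of the inferred automaton [6]. Here we determine it as a function of $k$.

A characteristic sample must display every permitted segment of length $k$ and no forbidden one. For $L=\Sigma^*$, a de Bruijn sequence displays each segment once. In general some segments must be repeated. Finding the cheapest repetitions is a postman problem [1], [2] on a graph whose size is exponential in $k$.

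Sections 3 and 4 reduce this problem to one on a fixed graph. Section 5 derives the asymptotic law. Counting the strings of a regular language gives linear recurrences and algebraic constants, and Section 6 shows that both properties fail for sample lengths. Section 7 treats the worst language for a given $k$.

## 2. SEGMENTS, TEXTS AND FLOWS.

Let $\triangleright,\triangleleft\notin\Sigma$ be end markers. For $X\subseteq\Sigma^*$, let $S(X)$ be the set of nonempty segments of the marked strings $\triangleright x\triangleleft$, $x\in X$. Let $l_k(X)$ be the set of strings $x$ such that every nonempty segment of $\triangleright x\triangleleft$ of length at most $k$ is in $S(X)$. For finite $X$, this is the language of the automaton inferred by k-TSSI. A language $L$ is a k-TLSS iff $l_k(L)=L$.

Throughout, $L$ is a nonempty $(r+1)$-TLSS, $r\ge1$, and $k\ge r+1$. By the definitions, a finite set $R$ is characteristic iff $R\subseteq L$ and $S(R)$ contains every element of $S(L)$ of length at most $k$.

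We use the standard substitution property, which also underlies Theorem 7.1 of [3].

**Lemma 2.1.** Let $u\in\Sigma^*$ and $|u|\ge r$. If $yu,\,uz\in S(L)$, then $yuz\in S(L)$.

**Proof.** Extend $yu$ to a prefix $y'yu$ of a marked string of $L$, and extend $uz$ to a suffix $uzz'$ of one. Every segment of $y'yuzz'$ of length at most $r+1$ lies in $y'yu$ or in $uzz'$. ■

Consider a graph whose vertices are strings in $\Sigma^r$ and whose edges are strings in $\Sigma^{r+1}$, each leading from its prefix to its suffix. Suppose that its adjacency matrix is primitive (some power is positive), with Perron eigenvalue $\lambda>1$. The segments of the strings spelled by its walks, including the empty string, form an $(r+1)$-TLSS. We call such a language **mixing**.

For mixing $L$, let $m_j=|L\cap\Sigma^j|$. Let $w_k(L)$ be the least length of a circular string whose set of segments of length $k$ is $L\cap\Sigma^k$.

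We treat $n_k$ and $w_k$ together, as two cases.

- **Marked case.** Here $S=S(L)$. A **text** $R$ is a finite multiset of strings of $L$, and $|R|_u$ counts the occurrences of $u$ in its marked strings.
- **Circular case.** Here $L$ is mixing and $S=L\cap\Sigma^+$. A text $R$ is a circular string spelled by a closed walk, and $|R|_u$ counts the positions at which $u$ starts.

In both cases the length of a text is $\|R\|=\sum_{a\in\Sigma}|R|_a$. Moreover, summing over the one-symbol extensions of $u$ in $S$,

$$|R|_u=\sum_a|R|_{au}\ \text{ unless $u$ begins with }\triangleright,\qquad |R|_u=\sum_b|R|_{ub}\ \text{ unless $u$ ends with }\triangleleft. \tag{2.1}$$

A segment containing both markers is called **whole**. A text is **k-complete** if every $u\in S$ with $|u|\le k$ occurs in it. Since repeated strings can be deleted, the least length of a k-complete text is $n_k(L)$ in the marked case. In the circular case it is $w_k(L)$.

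Let $S_j$ be the set of elements of $S$ of length $j$. Let $\Gamma_j$ be the graph with vertex set $S_j$ and edge set $S_{j+1}$. A **flow** on $\Gamma_j$ assigns a positive integer to every edge, so that inflow equals outflow at every vertex without markers.

**Lemma 2.2.** Let $j\ge r$ and let $f$ be a flow on $\Gamma_j$. There is a text $R$ with $|R|_w=f(w)$ for all $w\in S_{j+1}$. In the marked case, its marked strings can all be taken longer than $j$.

**Proof.** Take $f(w)$ copies of each edge $w$. In the circular case the resulting graph is balanced and strongly connected, and an Euler tour spells the text.

In the marked case, merge all vertices containing a marker into one vertex $o$. All other vertices are balanced, so $o$ is too. The graph is connected, because every edge lies on the walk of a marked string of $L$. Cut an Euler tour at its visits to $o$. Each piece spells a marked string whose segments of length $j+1\ge r+1$ are in $S$, and hence gives a string of $L$. ■

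## 3. SHORTEST CHARACTERISTIC SAMPLE FOR A GIVEN WINDOW.

Fix $k$. For $u\in S$ with $|u|\le k$, define the **demand** $g(u)$ by decreasing length. Put $g(u)=1$ if $|u|=k$ or $u$ is whole. Otherwise put

$$g(u)=\max\Big(\sum_a g(au),\ \sum_b g(ub)\Big). \tag{3.1}$$

All demands are positive integers. For $j\le k$, call a text **j-sufficient** if $|R|_u\ge g(u)$ for all $u\in S$ with $|u|\le j$.

**Lemma 3.1.** A text is j-sufficient iff $|R|_u\ge g(u)$ for all $u\in S_j$ and all shorter whole $u\in S$. In particular, a text is k-sufficient iff it is k-complete.

**Proof.** Use induction on decreasing $|u|$, comparing (2.1) with (3.1). ■

The next lemma shows that a text meeting the demands of short segments can be rearranged, at no cost, to meet those of longer ones.

**Lemma 3.2.** Let $r+1\le j<k$. For every j-sufficient text $R$ there is a (j+1)-sufficient text $R'$ with $\|R'\|=\|R\|$.

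**Proof.** Every element of $S_{j+1}$ has the form $aub$, with $u\in S\cap\Sigma^{j-1}$. Fix $u$. By Lemma 2.1, $aub\in S$ whenever $au,ub\in S$. Consider the integers

$$\alpha_a=|R|_{au}-\sum_b g(aub),\qquad \beta_b=|R|_{ub}-\sum_a g(aub).$$

They are nonnegative, by j-sufficiency and (3.1). By (2.1), both families have the sum $|R|_u-\sum_{a,b}g(aub)$. Hence there is a nonnegative integer matrix $(e_{ab})$ with row sums $\alpha_a$ and column sums $\beta_b$. Put $f(aub)=g(aub)+e_{ab}$.

Doing this for every $u$ defines $f\ge g$ on $S_{j+1}$. For $v\in S_j$ we have $\sum_b f(vb)=|R|_v$ unless $v$ ends with $\triangleleft$, and $\sum_a f(av)=|R|_v$ unless $v$ begins with $\triangleright$. Thus $f$ is a flow on $\Gamma_j$.

Let $R'$ be the text given by Lemma 2.2. In the marked case, add to it the strings of $R$ of marked length at most $j$. Then $R$ and $R'$ have the same counts on $S_j$ and on shorter whole segments. By (2.1) they have the same counts on all segments of length at most $j$. Therefore $\|R'\|=\|R\|$, and $R'$ is (j+1)-sufficient. ■

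Repeated use of Lemma 3.2, together with Lemma 3.1, gives the following result.

**Theorem 3.1.** The least length of a k-complete text equals the least length of an (r+1)-sufficient text.

## 4. SAMPLE LENGTH ALGORITHM.

It remains to compute the demands without listing $S_k$. Let $A$ be the adjacency matrix of $\Gamma_r$, and let $J$ be the all-ones matrix. With maxima taken entry by entry, define

$$H_0=J,\qquad H_{t+1}=\max(J,\ AH_t,\ H_tA). \tag{4.1}$$

In the circular case $A$ has no zero row, so $J$ can be omitted from the maximum.

**k-MSL algorithm** // Obtains the Minimum Sample Length //

**Input:** $\Gamma_r$; $k\ge r+1$; the total length $z$ of the strings of $L$ shorter than $r-1$. // $z=0$ in the circular case //

**Output:** $n_k(L)$ in the marked case, $w_k(L)$ in the circular case.

**Method**

```
H := J;
for t := 1 to k-r-1   H := max(J, AH, HA)   end for
∀ edge w of Γ_r, leading from p to q
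    d(w) := H(q,p);
    cost(w) := r-1 if w begins with the left marker, else 1;
end ∀
find a flow f ≥ d on Γ_r minimizing C = Σ cost(w)f(w);
return z + C
end k-MSL
```

**Example 1.** Let $L$ consist of the strings over $\{a,b\}$ without the segment $bb$. In the circular case, with Fibonacci numbers $F_1=F_2=1$, induction gives

$$A=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad H_t=\begin{pmatrix}F_{t+3}-1&F_{t+2}\\F_{t+2}&F_{t+1}\end{pmatrix}.$$

Here $d$ is already a flow. Thus $w_k(L)=F_{k+2}+F_k-1$, while $m_k=F_{k+2}$. This is a circular counterpart of a formula of Wang and Shallit [12].

**Theorem 4.1.** The k-MSL algorithm is correct. It performs $O(k|S_r||S_{r+1}|)$ additions and comparisons of integers not exceeding $(|\Sigma|+1)^k$, and solves one minimum cost flow problem on $\Gamma_r$.

**Proof.** Let $u\in S$, with $r\le|u|\le k$, have prefix $p$ and suffix $q$ of length $r$. We claim that

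$$g(u)=H_{k-|u|}(q,p). \tag{4.2}$$

This holds for $|u|=k$. For shorter $u$, the right extensions of $u$ correspond to the edges leaving $q$. This is immediate if $u=q$ or if $q$ ends with $\triangleleft$, and otherwise it follows from Lemma 2.1. Likewise, the left extensions correspond to the edges entering $p$.

By induction, the two sums in (3.1) are $(H_tA)(q,p)$ and $(AH_t)(q,p)$, where $t=k-|u|-1$. Both vanish exactly when $u$ is whole. This proves (4.2), so $d=g$ on the edges.

A string $x\in L$ with $|x|\ge r-1$ traverses $|x|+2-r$ edges, of total cost $|x|$. A circular text also has length equal to its cost. By Lemma 3.1, a text is (r+1)-sufficient iff its edge counts are at least $d$ and, in the marked case, it contains all strings of $L$ shorter than $r-1$. Correctness now follows from Lemma 2.2 and Theorem 3.1. The remaining claims follow from (4.1), since all in-degrees and out-degrees are at most $|\Sigma|+1$. ■

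## 5. GROWTH OF THE SAMPLE WITH THE WINDOW.

Let $L$ be mixing, and take $A$, $H_t$ and $g$ from the circular case. Let $\ell$ and $\rho$ be positive left and right eigenvectors of $A$ for $\lambda$. Write $X^+=\max(X,0)$ and $X^-=\max(-X,0)$, and put $D_t=AH_t-H_tA$. Then

$$H_{t+1}=H_tA+D_t^+=AH_t+D_t^-. \tag{5.1}$$

Using the first expression in $AH_{t+1}$ and the second in $H_{t+1}A$, we obtain

$$D_0=AJ-JA,\qquad D_{t+1}=AD_t^+-D_t^-A. \tag{5.2}$$

**Theorem 5.1.** Let $L$ be mixing. There is a positive $\theta<\lambda$ such that

$$w_k(L)=\kappa m_k+O(\theta^k),\qquad n_k(L)=\sum_{j<k}jm_j+\kappa m_k+O(\theta^k),$$

where

$$\kappa=1+\frac1{\ell J\rho}\sum_{t\ge0}\frac{\ell D_t^+\rho}{\lambda^{t+1}}. \tag{5.3}$$

Moreover, $\kappa=1$ iff all in-degrees and out-degrees of $\Gamma_r$ are equal.

**Proof.**

*1. Convergence of the recursion.* Normalize $\ell\rho=1$ and put $E=\rho\ell$. Then $E$ is positive, $\operatorname{tr}E=1$, and $AE=EA=\lambda E$. Let $a_t$ be the largest number and $b_t$ the smallest number such that

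$$a_t\lambda^tE\le H_t\le b_t\lambda^tE.$$

By (4.1), $a_t$ is nondecreasing and $b_t$ is nonincreasing. The nonnegative matrix $Z=H_t-a_t\lambda^tE$ has an entry of size at least $(b_t-a_t)\lambda^t\min E$. Choose $s$ with $A^s\ge J$. Every entry of $A^sZA^s$ is at least the largest entry of $Z$, and

$$H_{t+2s}\ge A^sH_tA^s=a_t\lambda^{t+2s}E+A^sZA^s.$$

Hence $a_{t+2s}\ge a_t+\eta(b_t-a_t)$, where $\eta=\lambda^{-2s}\min E/\max E>0$. The gap $b_t-a_t$ therefore decreases geometrically, and

$$H_t=c\lambda^tE+O(\theta^t),\qquad D_t=O(\theta^t)$$

for some $c$ and some $\theta<\lambda$.

By (5.1), $\ell H_{t+1}\rho=\lambda\,\ell H_t\rho+\ell D_t^+\rho$. Dividing by $\lambda^{t+1}$ and summing gives $c=\kappa\,\ell J\rho$. On the other hand, $m_k$ is the sum of the entries of $A^{k-r}$. After enlarging $\theta<\lambda$ if necessary, the Perron–Frobenius theorem gives $m_k=\lambda^{k-r}\ell J\rho+O(\theta^k)$. By (4.2),

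$$\tau_k:=\sum_{v\in S_r}g(v)=\operatorname{tr}H_{k-r}=\kappa m_k+O(\theta^k).$$

*2. Circular strings.* Lemma 3.1 gives $w_k\ge\tau_k$. Conversely, the demands on the edges of $\Gamma_r$ sum to at most $\tau_k$. Their imbalance at a vertex $v$ is $D_{k-r-1}(v,v)=O(\theta^k)$. Adding $O(\theta^k)$ paths, each with fewer than $|S_r|$ edges, turns them into a flow. Theorem 4.1 gives $w_k\le\tau_k+O(\theta^k)$.

*3. Samples.* Let $R_0$ be the set of strings of $L$ shorter than $k$, so that $\|R_0\|=\sum_{j<k}jm_j$. It suffices to prove

$$\|R_0\|+\tau_k\le n_k\le\|R_0\|+w_k.$$

For the upper bound, unroll an optimal circular string into a string of length $w_k+k-1$ which begins and ends with the same $v\in\Sigma^{k-1}$. Replacing $v$ by this string in $R_0$ gives a characteristic sample.

For the lower bound, let $R$ be characteristic and put $e(u)=|R|_u-|R_0|_u$. This function satisfies (2.1). In $R_0$, an element of $S(L)$ of length $k$ occurs once if it contains a marker, and does not occur otherwise. Each shorter whole segment occurs once. Induction on decreasing length therefore gives $e(u)\ge0$ if $u$ contains a marker, and $e(u)\ge g(u)$ otherwise. Thus

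$$\|R\|-\|R_0\|\ge\sum_{a\in S_1}g(a)\ge\tau_k,$$

where the last step uses (3.1).

*4. The case $\kappa=1$.* If $\kappa=1$, then $D_0^+=0$. Since $\ell D_0\rho=0$, this forces $D_0=0$. Conversely, if $D_0=0$ then every $D_t$ vanishes, by (5.2). Finally, $D_0(q,p)$ is the out-degree of $q$ minus the in-degree of $p$. ■

In Example 1, $\kappa=(5-\sqrt5)/2$.

## 6. A LOCAL LANGUAGE WITH A TRANSCENDENTAL CONSTANT.

Consider the multigraph with four vertices and twenty edges whose adjacency matrix is

$$B=\begin{pmatrix}0&2&2&0\\3&1&0&2\\0&3&1&2\\1&0&3&0\end{pmatrix}.$$

Take the edges as letters, and let $L_B$ be the set of walks. The graph is strongly connected and has a loop, so $L_B$ is a mixing Local Language (2-TLSS). Since all row sums are at least 4, we have $\lambda\ge4$.

We need one result from number theory.

**Theorem 6.1** (Shirmohammadi and Worrell [10, Theorem 3]). Let $a,\xi$ be nonzero algebraic numbers such that $|\xi|<1$ and $\xi/\bar\xi$ is not a root of unity. Then $\sum_{t\ge0}|a\xi^t+\overline{a\xi^t}|$ is transcendental.

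We use only a purely imaginary $a$. This case already follows from Luca, Ouaknine and Worrell [7, Theorem 1(ii)].

**Theorem 6.2.** The constant $\kappa$ of $L_B$ is transcendental.

**Proof.**

*1. Reduction to $B$.* Let $T(e,v)=1$ if the edge $e$ ends at $v$, and $U(v,e)=1$ if it starts at $v$. All other entries are zero. Then $A=TU$ and $B=UT$.

The map $X\mapsto TXU$ only repeats rows and columns. It therefore commutes with taking positive and negative parts, and it sends the all-ones matrix to the all-ones matrix. It also sends $BX$ to $A(TXU)$ and $XB$ to $(TXU)A$. Consequently, it carries the sequence (5.2) for $B$ to the sequence for $A$.

If $\ell,\rho$ are Perron vectors of $B$, then $\ell U,T\rho$ are Perron vectors of $A$, and $(\ell U)(TXU)(T\rho)=\lambda^2\ell X\rho$. We may thus evaluate (5.2) and (5.3) with $B$ in place of $A$. Choose $\ell,\rho$ with positive algebraic entries.

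*2. The form of $D_t$.* We claim that

$$D_t=\begin{pmatrix}s_t&-y'_t&-x'_t&0\\x_t&0&0&x'_t\\y_t&0&0&y'_t\\0&-y_t&-x_t&-s_t\end{pmatrix},\qquad x_t,y_t,x'_t,y'_t>0.$$

The row sums and the column sums of $B$ are both $(4,6,6,4)$. So the claim holds for $t=0$, with $s_0=0$ and $x_0=y_0=x'_0=y'_0=2$.

Assume it for $t$, and omit the index. Only the first and last columns of $BD^+$ are nonzero. Their entries are, respectively,

$$(2x+2y,\ x+3s^+,\ 3x+y,\ s^++3y),$$

$$(2x'+2y',\ x'+2s^-,\ 3x'+y'+2s^-,\ 3y').$$

Only the last and first rows of $D^-B$ are nonzero. They are, respectively, the same two lists in reverse order. Subtraction proves the claim for $t+1$, with

$$\begin{aligned}
s_{t+1}&=2x_t+2y_t-3y'_t,\\
x_{t+1}&=x_t+3s_t^+,& y_{t+1}&=3x_t+y_t,\\
x'_{t+1}&=x'_t+2s_t^-,& y'_{t+1}&=3x'_t+y'_t+2s_t^-.
\end{aligned} \tag{6.1}$$

*3. The sequence $s_t$.* Put $z_t=2x_t-3x'_t$. Since $s_t^+-s_t^-=s_t$, equations (6.1) give

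$$z_{t+1}=z_t+6s_t,\qquad s_{t+2}=s_{t+1}+3z_t+6s_t.$$

It follows that $z_t+s_{t+1}+3s_t$ is multiplied by 4 at each step. Its initial value is $-2+2+0=0$, so it always vanishes. Therefore

$$s_{t+2}=-2s_{t+1}-3s_t,\qquad s_0=0,\quad s_1=2.$$

The solution is $s_t=\sqrt2\operatorname{Im}\zeta^t$, where $\zeta=-1+i\sqrt2$.

The number $\zeta/\bar\zeta$ and its complex conjugate have sum $-2/3$. This is not an algebraic integer, so $\zeta/\bar\zeta$ is not a root of unity. Theorem 6.1, with $\xi=\zeta/\lambda$ and $a=-i/\sqrt2$, shows that $\omega=\sum_t|s_t|\lambda^{-t}$ is transcendental.

*4. The constant.* For a sequence $u$, write $\hat u=\sum_tu_t\lambda^{-t}$. The series below converge because $D_t=O(\theta^t)$. The number $\hat s$ is algebraic. Put

$$P=\sum_t s_t^+\lambda^{-t}=\frac{\omega+\hat s}{2},\qquad Q=\sum_t s_t^-\lambda^{-t}=\frac{\omega-\hat s}{2}.$$

From (6.1),

$$\hat x=\frac{2\lambda+3P}{\lambda-1},\quad \hat y=\frac{2\lambda+3\hat x}{\lambda-1},\quad \hat x'=\frac{2\lambda+2Q}{\lambda-1},\quad \hat y'=\frac{2\lambda+3\hat x'+2Q}{\lambda-1}.$$

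Each of these six numbers has the form $\alpha+\beta\omega$, with $\alpha,\beta$ algebraic and $\beta>0$. The same is then true of

$$\sum_t\lambda^{-t}\ell D_t^+\rho=\rho_1(\ell_1P+\ell_2\hat x+\ell_3\hat y)+\rho_4(\ell_2\hat x'+\ell_3\hat y'+\ell_4Q).$$

By (5.3), $\kappa$ is transcendental. ■

**Corollary 6.1.** Neither $n_k(L_B)$ nor $w_k(L_B)$ satisfies a linear recurrence with constant coefficients, even for large $k$ only.

**Proof.** Otherwise one of the integer sequences $w_k$ and $n_k-\sum_{j<k}jm_j$ has a generating function $G(z)\in\mathbb Q(z)$. The generating function $M(z)$ of $m_k$ is also in $\mathbb Q(z)$. By Theorem 5.1, $G(z)/M(z)$ tends to $\kappa$ as $z$ increases to $1/\lambda$. This would put $\kappa$ in $\mathbb Q(\lambda)$. ■

## 7. SIZE OF THE SAMPLE IN THE WORST CASE.

We now take $\Sigma=\{0,1\}$, fix $k$, and let the language vary. Let $N_k$ be the maximum of $n_k(L)$ over all k-TLSS's.

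Tan and Shallit [11] considered the analogous quantities for a single string. Let $\mu_k$ be the least number such that every binary string has the same set of segments of length $k$ as some string of length at most $\mu_k$. Define $\nu_k$ likewise for circular strings. They proved $\mu_k,\nu_k\le4^{k-1}+2^{k-1}$. They asked for better bounds, and in particular whether $\mu_k\le(k-1)2^k$.

**Theorem 7.1.** We have

$$N_k=3\cdot4^{k-2}+O(k2^k),\qquad \mu_k=4^{k-2}+O(2^k),\qquad \nu_k=4^{k-2}+O(2^k).$$

**Proof.** We use the standard dual of the directed postman problem. On a strongly connected graph, call an integer function $\pi$ on the vertices a *potential* if $\pi(v)\le\pi(u)+1$ for every edge $(u,v)$. Put

$$W(\pi)=\sum_{(u,v)}\big(1+\pi(u)-\pi(v)\big).$$

The terms are nonnegative. Hence, if walks from $p_i$ to $q_i$ together cover all edges, their total length is at least

$$W(\pi)+\sum_i\big(\pi(q_i)-\pi(p_i)\big). \tag{7.1}$$

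The shortest closed walk covering all edges has length exactly $\max_\pi W(\pi)$. Indeed, by Euler's theorem this length is the minimum of $\sum f$ over integer circulations $f\ge1$. The equality then follows from linear programming duality and total unimodularity.

*1. Lower bounds.* Let $k\ge4$ and $M=2^{k-2}-1$. A primitive polynomial of degree $k-2$ over $GF(2)$ generates a circular string $x$ of length $M$ containing each nonzero string of length $k-2$ exactly once [4]. Let $\bar x$ be its bitwise complement.

The polynomial has an odd number of terms, since 1 is not a root. Its parity check therefore has value 0 on every segment of length $k-1$ of $x$, and value 1 on every such segment of $\bar x$. So $x$ and $\bar x$ spell vertex-disjoint cycles $C_0$ and $C_1$, of $M$ vertices each, in the de Bruijn graph with vertex set $\Sigma^{k-1}$.

Each of the $M-1$ nonconstant strings $u\in\Sigma^{k-2}$ is the middle of exactly one edge $a_0ub_0$ of $C_0$ and exactly one edge $a_1ub_1$ of $C_1$. Form a graph $G$ from the two cycles as follows.

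- For every such $u$, add the edge $a_1ub_0$, which leads from $C_1$ to $C_0$. These edges have distinct tails and distinct heads.
- For just one such $u$, add the *bridge* $a_0ub_1$, which leads from $C_0$ to $C_1$.

The graph $G$ is strongly connected. Number the vertices along $C_0$ by $0,\dots,M-1$, ending at the tail of the bridge. Number those along $C_1$ by $M,\dots,2M-1$, starting at its head. This numbering is a potential $\pi$.

The edge closing each cycle contributes $M$ to $W(\pi)$. The edges from $C_1$ to $C_0$ contribute at least

$$(M-1)+\sum_{i=M}^{2M-2}i-\sum_{i=1}^{M-1}i=M(M-1).$$

Thus $W(\pi)\ge M^2+M$. By (7.1), $\nu_k\ge M^2+M$ and $\mu_k\ge M^2-M+1$.

Now let $L$ be the k-TLSS spelled by all walks of $G$ that start at vertex 0. A characteristic sample covers every edge and contains a string ending at every vertex. By (7.1),

$$n_k(L)\ge M^2+M+\sum_{i=0}^{2M-1}i=3M^2.$$

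*2. Upper bounds for $\nu_k$ and $\mu_k$.* Consider a strongly connected graph with at most $N$ vertices, whose in-degrees and out-degrees are at most 2. Let $\pi$ be a potential, shifted to have minimum 0, and let $h$ be its maximum. A path from level 0 to level $h$ meets every intermediate level.

Let $\delta(v)$ be the out-degree of $v$ minus its in-degree. Then $|\delta(v)|\le1$ and $\sum_v\delta(v)=0$, so

$$W(\pi)\le2N+\sum_v\Big(\pi(v)-\frac h2\Big)\delta(v)\le2N+\frac{(h+1)^2}4+(N-h-1)\frac h2\le2N+\frac{N^2}4.$$

From now on take $N=2^{k-1}$. We obtain $\nu_k\le4^{k-2}+2^k$.

An ordinary string passes through the strong components of its graph in order, with a single edge between consecutive components. In each component, replace its route by a shortest closed covering walk followed by a shortest path to the exit. Applying the last bound to each component gives $\mu_k\le N^2/4+3N+k$.

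*3. Upper bound for $N_k$.* Take the marked graph $\Gamma_{k-1}$ of $L$, and merge the vertices containing a marker into one vertex $o$. The result is strongly connected. It has at most $N$ other vertices and at most $5N$ edges.

Let $\pi$ be a potential with minimum 0 and maximum $h\le N$, and put $\sigma=\pi(o)$. For $v\ne o$, define $\delta(v)$ as before, but ignoring the edges incident with $o$. Let $\varepsilon(v)\in\{-1,0,1\}$ be the number of edges $v\to o$ minus the number of edges $o\to v$. Then

$$W(\pi)\le5N+\sum_{v\neq o}c(v),\qquad c(v)=\Big(\pi(v)-\frac h2\Big)\delta(v)+(\pi(v)-\sigma)\varepsilon(v).$$

There are three cases.

- If $|\delta(v)|\le1$, then $c(v)\le|\pi(v)-h/2|+|\pi(v)-\sigma|\le3h/2$.
- If $\delta(v)=2$, then $v$ must be entered from $o$. So $\varepsilon(v)\le0$, and $c(v)\le2\pi(v)-h+(\sigma-\pi(v))^+\le h$.
- If $\delta(v)=-2$, then $v$ must lead to $o$. So $\varepsilon(v)\ge0$, and $c(v)\le h-2\pi(v)+(\pi(v)-\sigma)^+\le h$.

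Choose one vertex of each level on a simple path from level 0 to level $h$. The first case applies to all chosen vertices except possibly five: the two ends of the path, $o$, and its two neighbours on the path. Therefore

$$\begin{aligned}
\sum_{v\ne o} c(v)&\le\sum_{i=0}^h\Big(\Big|i-\frac h2\Big|+|i-\sigma|\Big)+\frac{3h}2(N-h+4)\\
&\le\frac{3h^2}4+\frac{3h}2(N-h)+O(N)\ \le\ \frac{3N^2}4+O(N).
\end{aligned}$$

Cut a shortest closed covering walk at $o$, and keep at most $5N$ pieces which still cover all edges. A piece with $t$ edges spells a string of length $t+k-3$. Add the strings of $L$ shorter than $k-2$. The result is a characteristic sample of length at most $3N^2/4+O(kN)$. ■

In particular, the inequality $\mu_k\le(k-1)2^k$ fails for every $k\ge7$.

## 8. RELATED WORKS.

Wang and Shallit [12] proved that the shortest string with exactly $F_{j+2}$ segments of each length $j\le k$ has length $F_k+F_{k+2}$. This is the closest precedent known to us for Section 5, and it corresponds to the single language of Example 1. Moreno [8] constructed de Bruijn sequences for restricted languages. There one keeps only the strings whose periodic repetition is permitted, which makes the graph Eulerian. A learner needs the remaining strings as well.

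Bernardini et al. [1] find a shortest string with a prescribed set of segments through the directed postman problem [2]. Their input is the explicit set of segments, whereas the running time in Theorem 4.1 is polynomial in $k$.

Balancing left and right extensions level by level, as in (3.1), is the idea of the greedy hierarchical algorithm of Golovnev et al. [5] for shortest superstrings. A superstring is free to contain additional segments. Lemma 3.2 shows that the balancing is exact inside $L$ down to length $r+1$, and (4.2) compresses it to a recursion of fixed dimension.

The use of a maximal linear sequence and its translates to obtain disjoint cycles in de Bruijn graphs appears in Rowley and Bose [9].

## 9. CONCLUDING REMARKS.

The data that k-TSSI needs for an oversized window can be computed exactly for every Locally Testable Language in the Strict Sense. By Corollary 6.1, the maximum in (4.1) cannot in general be replaced by a linear recursion of any dimension.

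Several questions remain. The asymptotic law has been proved only for mixing languages, and the sharp worst-case constant only for two letters. We do not know whether $\kappa$ can be transcendental over a binary alphabet. Nor do we know whether one can decide, given $L$, if $n_k(L)$ satisfies a linear recurrence.
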